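# Sharp two-level convergence of multigrid-reduction-in-time for noncommuting time-dependent propagators, with an application to unsteady fractional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue et al. [Comput. Math. Appl. 89 (2021) 57–67] analyzed two-level multigrid-reduction-in-time (MGRIT) with FCF-relaxation for time-dependent propagators that share one eigenbasis. We remove this assumption and require no relation between different coarse time intervals. For strongly stable fine propagators, an explicit condition on each interval makes every iteration contract the residual in a weighted norm. We also give a necessary and sufficient condition for a prescribed worst-case factor below one. It applies to every class of propagator pairs that has nonexpansive fine propagators, contains the identity pair, and is closed under direct sums and unitary similarity. For backward Euler with symmetric positive definite operators frozen on each coarse interval, the sharp factor over all time meshes and coarsening factors is $0.5547\ldots$ to four places. For a fixed operator it is $0.2984$, against the known $0.1115$ on uniform meshes. Convergence persists if, within each interval, the fine operators deviate from the coarse one by a relative amount of at most $1/6$.

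**Keywords:** fractional diffusion, multigrid-in-time, FCF-relaxation, noncommuting propagators, nonuniform time mesh.

## 1. Introduction

Fractional diffusion in a medium that changes with time leads to problems of the form

$$
\partial_tu+\big(-\operatorname{div}(a(\mathbf x,t)\nabla)\big)^{\alpha/2}u=f\ \text{ in }\Omega\times(0,T],\qquad u(\cdot,0)=u_0 .\tag{1.1}
$$

Here $\alpha\in(0,2)$, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $a$ is symmetric, bounded and uniformly positive definite. The power is the spectral one, with homogeneous Dirichlet conditions. Each implicit time step is expensive, which makes parareal [1] and MGRIT [2] attractive. However, the operators at different times generally do not commute, so the iteration cannot be studied one eigenmode at a time.

The two-level theory is well developed for time-independent propagators. For backward Euler with a symmetric positive definite (SPD) operator, the factors are about $0.2984$ with F-relaxation [3] and $0.1115$ with FCF-relaxation [4,5]. Southworth [6] obtained necessary and sufficient conditions through a temporal approximation property.

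Less is known in the time-dependent case. Parareal has been analyzed for a scalar time-dependent coefficient [7] and for nonuniform fine grids [8]. MGRIT has been analyzed for simultaneously diagonalizable propagators in [6,9,10]. Southworth et al. [11] expressed the norm of one iteration through a singular value of a space-time matrix without assuming commutativity, but their local convergence conditions concern time-independent propagators.

Our starting point is Theorem 1 of Yue et al. [10]. For strongly stable, simultaneously diagonalizable propagators, it expresses the norm of one FCF iteration through eigenvalues of tridiagonal matrices. It then gives sufficient conditions for convergence that couple neighboring intervals. We improve this theorem in three respects.

- The common eigenbasis and the invertibility assumptions are removed, and the propagators may change arbitrarily between coarse intervals.
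- We obtain a condition that is necessary as well as sufficient, in the worst case over the classes described in the abstract.
- For backward Euler with SPD operators frozen on coarse intervals, we determine the sharp factor. In this setting FCF-relaxation has a larger worst-case factor than F-relaxation.

Generating functions in the iteration index are a known tool for parareal [12]. From control theory we borrow storage functions [13], the S-lemma [14], the determinant test for the structured singular value [15], and the idea of proving necessity by a time-varying perturbation [16].

Section 2 describes the discretization. Section 3 contains the general theorem and its application. Section 4 gives examples, and Section 5 concludes.

## 2. Mathematical preliminaries

### 2.1. The extended formulation

The fractional operator in (1.1) is the Dirichlet-to-Neumann map associated with the energy

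$$
\mathcal E(a;V)=\frac1{d_\alpha}\int_{\Omega\times(0,\infty)}z^{1-\alpha}\big(a\nabla_{\mathbf x}V\cdot\nabla_{\mathbf x}V+|\partial_zV|^2\big),\qquad d_\alpha=\frac{2^{1-\alpha}\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)};
$$

see [17]. As in [10], we truncate the cylinder and fix a conforming finite element (FE) space on it.

### 2.2. The fully discrete scheme

Let $0=t_0<\dots<t_N=T$ be any mesh, with steps $\tau_j$. Applying backward Euler and eliminating the unknowns off $z=0$ gives

$$
(M_s+\tau_jQ_j)u_j=M_su_{j-1}+\tau_jf_j .
$$

Here $M_s$ is the mass matrix, and $y^TQ_jy$ is the minimum of $\mathcal E(a(\cdot,t_j);V)$ over FE functions $V$ with trace $y$. Thus $A_j=M_s^{-1}Q_j$ is SPD in the $M_s$ inner product.

Let $m\ge2$ be the coarsening factor and $N_c=N/m$. The $k$-th coarse interval has length $\tilde\tau_k$ and contains the steps $(k-1)m<j\le km$. On it we choose a coefficient $\bar a_k$, with corresponding operator $B_k$. The propagators are

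$$
\Psi_j=(I+\tau_jA_j)^{-1},\qquad \Phi_k=(I+\tilde\tau_kB_k)^{-1}.\tag{2.1}
$$

If $(1-\varepsilon)\bar a_k\le a(\cdot,t_j)\le(1+\varepsilon)\bar a_k$ on that interval, the energies and their minima obey the same inequalities. Hence

$$
A_j=B_k^{1/2}(I+E_j)B_k^{1/2},\qquad\|E_j\|\le\varepsilon,\qquad (k-1)m<j\le km.\tag{2.2}
$$

Only (2.1) and (2.2) will be used in the application.

## 3. MGRIT formulation and sharp two-level convergence bounds

### 3.1. The two-level algorithm with FCF-relaxation

Let $\Psi_j,\Phi_k$ now be arbitrary matrices on $\mathbb C^n$, equipped with a fixed inner product. Put

$$
F_k=\Psi_{km}\cdots\Psi_{(k-1)m+1},\qquad G_k=\Phi_k,\qquad D_k=G_k-F_k .
$$

For a sequence $X_k$, define $L_X$ on vectors $y=(y_0,\dots,y_{N_c})$ by $(L_Xy)_0=0$ and $(L_Xy)_k=X_ky_{k-1}$. The Schur complement on the C-points is $\mathcal A=I-L_F$, and the coarse operator is $\mathcal S=I-L_G$.

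**Algorithm 1** (one iteration, written at the C-points).

1. Apply F-relaxation, and let $r$ be the residual at the C-points.
2. Apply C- and F-relaxation. This adds $r$ to the iterate and leaves the residual $L_Fr$.
3. Add the coarse correction $v=\mathcal S^{-1}L_Fr$.

The new residual is $\mathcal Tr$, where

$$
\mathcal T=(I-\mathcal A\mathcal S^{-1})(I-\mathcal A)=-L_D\mathcal S^{-1}L_F .
$$

This is the operator studied in [10]. With the total update $p=r+v$, we have $v_0=0$ and, for $k\ge1$,

$$
v_k=G_kv_{k-1}+F_kr_{k-1},\qquad(\mathcal Tr)_k=-D_kv_{k-1},\qquad p_k=F_kp_{k-1}+D_kv_{k-1}+r_k.\tag{3.1}
$$

Superscripts $(i)$ count iterations. Since $\mathcal T^i=0$ for $i>N_c/2$, the C-point error is $e^{(i)}=\sum_{l\ge i}p^{(l)}$.

Write $\|y\|_B^2=\langle By,y\rangle$, $\|r\|_1=\sum_k\|r_k\|$ and $\|r\|_2^2=\sum_k\|r_k\|^2$, and set

$$
C_{N_c}(\rho)=\max_{i\ge0}\rho^{-i}\|\mathcal T^i\|_2 .
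$$

We call $\rho$ *sharp* for a family of problems if two things hold. First, $C_{N_c}(\rho)$ is polynomially bounded in $N_c$ throughout the family. Second, for each $0<\rho'<\rho$, some infinite sequence of propagators from the family makes $C_{N_c}(\rho')$ grow exponentially.

### 3.2. A two-level analysis without simultaneous diagonalization

The analysis has four stages.

**S1. Contraction in one iteration.** Suppose $\|F_k\|<1$, and fix $\rho>0$. Define

$$
H_k=I-(F_k^*F_k)^{1/2},\qquad \hat H_k=I-(F_kF_k^*)^{1/2},\qquad \hat H_0=I,
$$

$$
W_k=I+(1+\rho)H_k^{-1},\qquad\hat W_k=I+(1+\rho)\hat H_k^{-1},\qquad
\|r\|_\star^2=\sum_{k=0}^{N_c}\Big(\|r_k\|^2+\|r_k\|^2_{\hat H_k^{-1}}\Big).
$$

Note that $\|r\|_\star^2\ge2\|r\|_2^2$. Assume that

$$
\big\|\hat W_k^{1/2}D_kW_k^{1/2}\big\|\le\rho,\qquad k=1,\dots,N_c.\tag{3.2}
$$

For $0\le\theta<1$, convexity gives $|\theta y+g|^2\le\theta|y|^2+|g|^2/(1-\theta)$. Applied to the singular value decomposition of $F_k$, this yields

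$$
\|F_ky+g\|^2\le\|y\|^2-\|y\|_{H_k}^2+\|g\|^2_{\hat H_k^{-1}}.\tag{3.3}
$$

The Cauchy–Schwarz inequality in an eigenbasis of $H_k$ gives

$$
\|y-g\|^2_{W_k^{-1}}\le(1+\rho)^{-1}\|y\|^2_{H_k}+\|g\|^2.\tag{3.4}
$$

Let $s=\mathcal Tr$, so that $p_k=F_kp_{k-1}+(r_k-s_k)$. Apply (3.3) and the bound

$$
\|r_k-s_k\|^2_{\hat H_k^{-1}}\le(1+\rho)\Big(\|r_k\|^2_{\hat H_k^{-1}}+\rho^{-1}\|s_k\|^2_{\hat H_k^{-1}}\Big).
$$

Then apply (3.4) to $v_{k-1}=p_{k-1}-r_{k-1}$. The result is

$$
\frac{\|p_k\|^2-\|p_{k-1}\|^2}{1+\rho}+\|v_{k-1}\|^2_{W_k^{-1}}\le\|r_{k-1}\|^2+\|r_k\|^2_{\hat H_k^{-1}}+\frac1\rho\|s_k\|^2_{\hat H_k^{-1}} .
$$

Put $X=\sum_{k\ge1}\|v_{k-1}\|^2_{W_k^{-1}}$ and $Y=\sum_{k\ge1}\|s_k\|^2_{\hat H_k^{-1}}$. Summing and using $p_0=r_0$ gives $X\le\|r\|_\star^2+Y/\rho$. By (3.2),

$$
\|s\|_\star^2+\rho Y=\sum_{k\ge1}\|s_k\|^2_{\hat W_k}\le\rho^2X\le\rho^2\|r\|_\star^2+\rho Y .
$$

The terms $\rho Y$ cancel. Since also $Y\le\|s\|_\star^2$, we obtain

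$$
\|\mathcal Tr\|_\star\le\rho\|r\|_\star,\qquad X\le(1+\rho)\|r\|_\star^2.\tag{3.5}
$$

If $r$ is supported at one index $j$, apply (3.5) to the subsystem starting at $j$, in which $\|r\|_\star^2=2\|r_j\|^2$. This gives $\|\mathcal T^ir\|_2\le\rho^i\|r_j\|$. By linearity, every $r$ satisfies

$$
\|\mathcal T^ir\|_2\le\rho^i\|r\|_1\le\sqrt{N_c+1}\,\rho^i\|r\|_2.\tag{3.6}
$$

We record one more consequence of (3.3). If the $G_k$ are self-adjoint with $0\le G_k<I$, and $y=\mathcal S^{-1}g$, then summation gives

$$
\sum_{k\ge1}\|y_{k-1}\|^2_{I-G_k}\le\|g_0\|^2+\sum_{k\ge1}\|g_k\|^2_{(I-G_k)^{-1}}.\tag{3.7}
$$

**S2. The temporal dissipation property.** From now on assume only $\|F_k\|\le1$. For a pair $(F,G)$ with $D=G-F$, and for $\zeta\in\mathbb C$, let $\mathcal M(\zeta)$ map $(p,r)$ to

$$
p'=Fp+(1-\zeta)D(p-r),\qquad r'=-\zeta D(p-r).
$$

We say that the pair has the *temporal dissipation property* TDP($\rho$) if, for each $\zeta$ with $|\zeta|=1/\rho$, there is $b\ge0$ such that

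$$
\|p'\|^2+b\|r'\|^2\le\|p\|^2+b\|r\|^2\qquad\text{for all }p,r.\tag{3.8}
$$

Introduce the polynomials $r(\zeta)=\sum_i\zeta^ir^{(i)}$ and $p(\zeta)=\sum_i\zeta^ip^{(i)}$. Since $r(\zeta)=r^{(0)}+\zeta\mathcal Tr(\zeta)$, the relations (3.1) become

$$
\big(p_k(\zeta),r_k(\zeta)\big)=\mathcal M_k(\zeta)\big(p_{k-1}(\zeta),r_{k-1}(\zeta)\big)+\big(r_k^{(0)},r_k^{(0)}\big),\tag{3.9}
$$

where the first term is absent for $k=0$.

Suppose that $\rho<1$ and that $(\bigoplus_kF_k,\bigoplus_kG_k)$ has TDP($\rho$). Then, for each $\zeta$, one $b$ serves all $k$. A source $x$ at index $j$ produces the state $(x,x)$, followed by $(F_{j+1}x,0)$. By (3.8), all later $p$-components have norm at most $\|x\|$.

By linearity, $\|p_k(\zeta)\|\le\|r^{(0)}\|_1$ on $|\zeta|=1/\rho$. Parseval's identity gives $\sum_l\rho^{-2l}\|p_k^{(l)}\|^2\le\|r^{(0)}\|_1^2$. The Cauchy–Schwarz inequality and $r^{(i)}=\mathcal Ae^{(i)}$ now yield

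$$
\max_k\|e_k^{(i)}\|\le\frac{\rho^i}{\sqrt{1-\rho^2}}\|r^{(0)}\|_1,\qquad C_{N_c}(\rho)\le\frac{2(N_c+1)}{\sqrt{1-\rho^2}}.\tag{3.10}
$$

**S3. Necessity.** Suppose that no $b\ge0$ satisfies (3.8) at some $\zeta\ne0$. Then $D\ne0$, since otherwise $b=0$ works. Consider the Hermitian forms

$$
q_1=\|p'\|^2-\|p\|^2,\qquad q_2=\|r'\|^2-\|r\|^2 .
$$

Their joint range is a convex cone in $\mathbb R^2$, by the Toeplitz–Hausdorff theorem. If it missed the open positive quadrant, separation would give $b_1q_1+b_2q_2\le0$ with $b_1,b_2\ge0$ not both zero. The form $q_2$ is positive when $r=0$ and $Dp\neq0$, so $b_1>0$, and (3.8) would hold. Hence there are $p,r$ with

$$
\|p'\|>\|p\|,\qquad\|r'\|>\|r\|.\tag{3.11}
$$

We turn (3.11) into sustained growth. Let $\tilde F=I_2\oplus F$ and $\tilde G=I_2\oplus G$. Take inner products to be linear in the first argument, and for $\Lambda>0$ put

$$
\sigma^2=\frac{\Lambda^2+\|p'\|^2}{\Lambda^2+\|p\|^2}>1,\qquad
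\ell_1=\frac{\sigma^{-2}\langle r',p'\rangle-\langle r,p\rangle}{\Lambda},\qquad
\ell_2^2=\sigma^{-2}\|r'\|^2-\|r\|^2-|\ell_1|^2 .
$$

Fix $\Lambda$ so large that $\ell_2^2>0$, which is possible by (3.11). The map $\tilde{\mathcal M}(\zeta)$ of the enlarged pair sends

$$
P=(\Lambda,0,p),\quad R=(\ell_1,\ell_2,r)\qquad\text{to}\qquad P'=(\Lambda,0,p'),\quad R'=(0,0,r').
$$

By construction, the Gram matrix of $P',R'$ is $\sigma^2$ times that of $P,R$. So there is a unitary $U$ with $P'=\sigma UP$ and $R'=\sigma UR$. If all data are real, $U$ can be taken real.

Choose a unitary conjugate $(F_1,G_1)$ of $(\tilde F,\tilde G)$ such that $F_1(P-R)=P-R$. For $k\ge2$ set

$$
F_k=U^{k-2}\tilde FU^{2-k},\qquad G_k=U^{k-2}\tilde GU^{2-k}.
$$

With $r^{(0)}=(P-R,R,0,\dots,0)$, the recursion (3.9) gives

$$
(p_k(\zeta),r_k(\zeta))=\sigma^{k-1}(U^{k-1}P,U^{k-1}R),\qquad k\ge1 .
$$

Therefore, whenever $|\zeta|\le1/\rho$,

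$$
\sigma^{N_c-1}\|R\|\le\|r(\zeta)\|_2\le(N_c+1)\,C_{N_c}(\rho)\,\|r^{(0)}\|_2 .
$$

Since $R\ne0$, the quantity $C_{N_c}(\rho)$ grows exponentially.

**S4. A closed form.** For scalars $|\lambda|,|\mu|\le1$, put $\delta=\mu-\lambda$ and

$$
\varphi(\lambda,\mu)=\sup_{|w|<1}\frac{|\delta|\,(1+|1-w\lambda|)}{|1-w\mu|}.\tag{3.12}
$$

For the scalar pair $(\lambda,\mu)$, direct expansion gives

$$
\det\big(I-\operatorname{diag}(w_1,w_2)\mathcal M(\zeta)\big)=1-w_1\mu+\zeta\delta\big(w_1-w_2(1-w_1\lambda)\big).\tag{3.13}
$$

Suppose first that $\varphi\le\rho<1$ and $|\zeta|=1/\rho$. Choose $\beta$ with $\beta^2=(1-\zeta)/\zeta$. In the variables $(p,\beta r)$, the map $\mathcal M(\zeta)$ is the complex symmetric matrix

$$
K=\begin{pmatrix}\mu-\zeta\delta&-\beta\zeta\delta\\-\beta\zeta\delta&\zeta\delta\end{pmatrix}.\tag{3.14}
$$

Takagi's factorization provides $\xi\ne0$ with $K\xi=\|K\|\bar\xi$. Suppose $\|K\|=1/t>1$. Then there are $w_1,w_2$ of modulus $t$ with $\operatorname{diag}(w_1,w_2)K\xi=\xi$. So (3.13) vanishes, and

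$$
|1-w_1\mu|\le t\rho^{-1}|\delta|(1+|1-w_1\lambda|).
$$

This implies $\varphi\ge\rho/t>\rho$, a contradiction. Thus $\|K\|\le1$, and (3.8) holds with $b=|1-\zeta|/|\zeta|$. This $b$ does not depend on $(\lambda,\mu)$, so it also serves all direct sums and unitary conjugates of such pairs.

Suppose next that $\varphi>\rho>0$. The function of $w$ in (3.12) is subharmonic, so its supremum is approached as $|w|\to1$. Choose $w_1$ with $t=|w_1|<1$ and

$$
t|\delta|(1+|1-w_1\lambda|)>\rho|1-w_1\mu|.
$$

Choose $|w_2|=t$ so that $-w_2(1-w_1\lambda)$ has the same argument as $w_1$. Then (3.13) vanishes at some $\zeta$ with $0<|\zeta|<1/\rho$. A small change of $w_2$, if needed, ensures $\zeta\ne1$.

There is now $(p,r)\ne0$ with $p=w_1p'$ and $r=w_2r'$. If $r=0$ then $\zeta\delta p=0$, and if $p=0$ then $(1-\zeta)\delta r=0$. So both components are nonzero, (3.11) holds, and the construction of S3 applies.

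Finally, $|1-w\lambda|\le|1-w\mu|+|\delta|$ shows that, for $|\mu|<1$,

$$
\varphi\le|\delta|+(1+|\delta|)\frac{|\delta|}{1-|\mu|}.\tag{3.15}
$$

For $0\le\lambda\le\mu<1$ this bound is attained as $w\to1$, so

$$
\varphi(\lambda,\mu)=\frac{(2-\lambda)(\mu-\lambda)}{1-\mu}.\tag{3.16}
$$

In that case one can take $w_1=t$ and $w_2=-t$, and the whole construction is real.

Call a class of pairs $(F,G)$ with $\|F\|\le1$ *admissible* if it contains the scalar pair $(1,1)$ and is closed under direct sums and unitary similarity. Stages S1–S4 prove our main result.

**Theorem 1.**

1. *Let $\|F_k\|<1$, and let the $G_k$ be arbitrary. If (3.2) holds, then $\|\mathcal Tr\|_\star\le\rho\|r\|_\star$ and $\|\mathcal T^ir\|_2\le\rho^i\|r\|_1$ for all $r$ and $i$.*

2. *Let $\mathcal C$ be admissible and $0<\rho<1$. If every pair in $\mathcal C$ has TDP($\rho$), then (3.10) holds for every sequence of pairs from $\mathcal C$. Otherwise, some infinite sequence from $\mathcal C$ makes $C_{N_c}(\rho)$ grow exponentially.*

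3. *For each $k$, let $F_k,G_k$ be commuting normal matrices of norm at most one, with an eigenbasis that may depend on $k$. If $\varphi(\lambda,\mu)\le\rho<1$ for all their joint eigenvalues, then (3.10) holds. Conversely, if $|\lambda|,|\mu|\le1$ and $0<\rho<\varphi(\lambda,\mu)$, then some sequence of unitary conjugates of $(\operatorname{diag}(1,1,\lambda),\operatorname{diag}(1,1,\mu))$ makes $C_{N_c}(\rho)$ grow exponentially.*

**Remark 1.** For commuting self-adjoint pairs with $0\le\lambda\le\mu<1$, condition (3.2) reads
$$(\mu-\lambda)(2+\rho-\lambda)\le\rho(1-\lambda).$$
This is equivalent to $\varphi(\lambda,\mu)\le\rho$. For such pairs, the one-iteration bound of part 1 therefore attains the optimal factor of part 3.

**Remark 2.** The setting of [10] falls under part 3, with the inner product that makes the common eigenbasis orthonormal. There the row and column sum technique of [4] gives more. Let $\lambda_k,\mu_k$ be the eigenvalues of $F_k,G_k$ on one mode, and define, with maxima over all intervals and modes,

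$$
\gamma=\max\frac{|\mu_k-\lambda_k|}{1-|\mu_k|},\qquad\psi=\max\frac{|\lambda_{k+1}||\mu_k-\lambda_k|}{1-|\mu_k|}.
$$

On each mode, (3.1) gives

$$
\sum_{k\ge1}(1-|\mu_k|)|v_{k-1}|\le\omega(r):=\sum_{k\ge1}|\lambda_k||r_{k-1}|.
$$

Hence $\omega(\mathcal Tr)\le\psi\,\omega(r)$ and $\|\mathcal Tr\|_1\le\gamma\,\omega(r)$. Summing squares over the modes for a residual supported at one index, and then using linearity, we get

$$
\|\mathcal T^ir\|_2\le\gamma\psi^{i-1}\|r\|_1,\qquad i\ge1.\tag{3.17}
$$

For an individual diagonalizable problem, the norm formula of [10] is exact for one iteration and can give a smaller number than our a priori bounds.

**Remark 3.** With F-relaxation the residual propagator is $-L_D\mathcal S^{-1}$. Suppose that $F_k,G_k$ are self-adjoint and commute for each $k$, with $0\le G_k<I$. By (3.7), F-relaxation contracts the norm on the right of (3.7) by the factor $\max|\mu-\lambda|/(1-\mu)$. Thus, for $0\le\lambda\le\mu$, the extra relaxation multiplies the worst-case factor of a mode by $2-\lambda$. For time-independent propagators it multiplies it by $\lambda$ [4,6].

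### 3.3. Specific application

We return to (2.1) and (2.2). For $\kappa>0$, set $\mu(\kappa)=(1+\kappa)^{-1}$ and $\lambda_m(\kappa)=(1+\kappa/m)^{-m}$, and define

$$
\gamma_m=\sup_{\kappa>0}\frac{\mu-\lambda_m}{1-\mu},\qquad\rho_m=\sup_{\kappa>0}\frac{(2-\lambda_m)(\mu-\lambda_m)}{1-\mu}.
$$

Both increase with $m$. Their limits $\gamma_\infty,\rho_\infty$ are obtained by replacing $\lambda_m$ with $e^{-\kappa}$. We use two known values [3,5]:

$$
\gamma_\infty\approx0.2984,\qquad \sup_{\kappa>0}\frac{e^{-\kappa}(\mu-e^{-\kappa})}{1-\mu}\approx0.1115 .
$$

Let $F_k^0=\prod_j(I+\tau_jB_k)^{-1}$, the product running over the $k$-th coarse interval. In this subsection, $H_k=\hat H_k$, $W_k$ and $\|\cdot\|_\star$ are formed from $F_k^0$.

**Theorem 2.** *Let the time mesh and the SPD operators $B_k$ be arbitrary, and let $m\ge2$.*

1. *If (2.2) holds with $0\le\varepsilon\le1/6$, then*
$$
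\|\mathcal Tr\|_\star\le\varrho\|r\|_\star,\qquad\|\mathcal T^ir\|_2\le\varrho^i\|r\|_1,\qquad \varrho=\rho_m+\frac{2\varepsilon}{1-\varepsilon}<0.955 .
$$

2. *For $\varepsilon=0$ the factor $\rho_m$ is sharp, already for real $3\times3$ operators on uniform meshes. Moreover, $0.5546<\rho_\infty<0.5548$.*

3. *If all $A_j$ and $B_k$ equal one operator, the sharp factor over all meshes is $\gamma_m$. If in addition the $\tau_j$ are nondecreasing, then $\|\mathcal T^ir\|_2\le0.3\cdot0.112^{\,i-1}\|r\|_1$ for $i\ge1$.*

**Proof.** *The constant.* We have $\rho_\infty=\sup\chi$, where

$$
\chi(\kappa)=(2-e^{-\kappa})\frac{1-(1+\kappa)e^{-\kappa}}{\kappa},\qquad
\frac{\kappa\chi'}{\chi}=\frac{\kappa}{2e^\kappa-1}+\frac{\kappa^2}{e^\kappa-1-\kappa}-1 .
$$

The last expression is positive on $(0,1]$ and decreasing on $[1,\infty)$. It lies in $(0,0.0075)$ at $\kappa=2.1$ and is negative at $\kappa=2.12$. Hence

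$$
0.55466<\chi(2.1)\le\rho_\infty\le\chi(2.1)(2.12/2.1)^{0.0075}<0.5548 .
$$

*Frozen operators.* An eigenvalue $\nu$ of $B_k$ gives the joint eigenvalues $\lambda=\prod_j(1+\tau_j\nu)^{-1}$ and $\mu=\mu(\kappa)$ of $F_k^0$ and $G_k$, where $\kappa=\tilde\tau_k\nu$. By the arithmetic–geometric mean inequality and expansion of the product,

$$
e^{-\kappa}\le\lambda_m(\kappa)\le\lambda\le\mu.\tag{3.18}
$$

The expression (3.16) decreases in $\lambda$. By Remark 1, the pairs $(F_k^0,G_k)$ satisfy (3.2) with $\rho=\rho_m$. So (3.5) holds for the corresponding operator $\mathcal T^0$.

*Variation inside an interval.* Put

$$
\Delta_k=F_k^0-F_k,\qquad J_k=\tfrac12\big(I-(F_k^0)^2\big),\qquad\varepsilon'=\frac{\varepsilon}{1-\varepsilon}\le\frac15 .
$$

We claim that

$$
\|\Delta_kx\|_{J_k^{-1}}\le\varepsilon'\|x\|_{J_k}.\tag{3.19}
$$

Drop the index $k$, number the fine steps $1,\dots,m$, and write $\|\xi\|_\tau^2=\sum_j\tau_j\|\xi_j\|^2$. Let $u_j$ and $u_j^0$ be the homogeneous backward Euler solutions starting from $x$, for $A_j$ and $B$ respectively. Their difference $w_j=u_j^0-u_j$ satisfies

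$$
(I+\tau_jB)w_j=w_{j-1}+\tau_jB^{1/2}\xi_j,\qquad\xi_j=E_jB^{1/2}u_j,\qquad w_0=0 .
$$

Testing the equations for $w_j$ and $u_j^0$ with their solutions and summing gives

$$
\|B^{1/2}w\|_\tau\le\|\xi\|_\tau,\qquad\|B^{1/2}u^0\|_\tau\le\|x\|_J .
$$

Hence $\|\xi\|_\tau\le\varepsilon(\|x\|_J+\|\xi\|_\tau)$, that is, $\|\xi\|_\tau\le\varepsilon'\|x\|_J$.

For any $y$, we have $\langle w_m,y\rangle=\sum_j\tau_j\langle\xi_j,B^{1/2}y_j\rangle$ with $y_j=\prod_{i=j}^m(I+\tau_iB)^{-1}y$. The $y_j$ solve the frozen scheme with the steps in reverse order, so $\sum_j\tau_j\|B^{1/2}y_j\|^2\le\|y\|_J^2$. Since $w_m=\Delta x$, this proves (3.19).

Write $h=1-\lambda$, $\delta=\mu-\lambda$ and $\rho=\rho_m<0.555$. The eigenvalues of $J_k$ are $h(2-h)/2$. Comparing eigenvalues gives

$$
I+H_k^{-1}\le\tfrac98J_k^{-1},\qquad J_k\le\tfrac18(3+\rho)^2W_k^{-1},\qquad J_k\le\tfrac12I,\qquad J_k\le I-G_k.\tag{3.20}
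$$

The last inequality follows from $\lambda^2\ge e^{-2\kappa}\ge(1-\kappa)/(1+\kappa)$.

Remark 1 gives $\delta(1+h)\le\rho(1-\mu)$ and $\delta\le\rho h/(1+\rho)$. Multiplying these, we find for $D_k^0=G_k-F_k^0$ that

$$
\|D_k^0y\|_{I+H_k^{-1}}\le\frac{\rho}{\sqrt{1+\rho}}\|y\|_{I-G_k}.\tag{3.21}
$$

Now decompose

$$
\mathcal T=\mathcal T^0-L_\Delta\mathcal S^{-1}L_{F^0}+(L_{D^0}+L_\Delta)\mathcal S^{-1}L_\Delta .
$$

By (3.19), (3.20) and the bound on $X$ in (3.5), the second term has $\star$-norm at most

$$
\tfrac38(3+\rho)\sqrt{1+\rho}\,\varepsilon'\le1.67\,\varepsilon' .
$$

For the third term, let $y=\mathcal S^{-1}L_\Delta r$. By (3.7), (3.19) and (3.20),

$$
\sum_{k\ge1}\|y_{k-1}\|^2_{I-G_k}\le\tfrac12\varepsilon'^2\|r\|_2^2\le\tfrac14\varepsilon'^2\|r\|_\star^2 .
$$

By (3.19)–(3.21), the third term therefore has $\star$-norm at most

$$
\frac{\varepsilon'}2\Big(\frac{\rho}{\sqrt{1+\rho}}+\sqrt{9/8}\,\varepsilon'\Big)\le0.33\,\varepsilon' .
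$$

Adding the three bounds gives $\|\mathcal T\|_\star\le\rho_m+2\varepsilon'$. The argument for (3.6) completes part 1.

*Sharpness of $\rho_m$.* Given $\rho<\rho_m$, choose $\kappa$ with $\varphi(\lambda_m(\kappa),\mu(\kappa))>\rho$. Stages S4 and S3 provide $\zeta$ with $|\zeta|<1/\rho$ and a real orthogonal $U$. Take a uniform mesh with $\tilde\tau_k=1$, and set

$$
B_k=U^{k-2}\operatorname{diag}(\eta,\eta,\kappa)U^{2-k},\qquad k\ge1 .
$$

For $\eta=0$, the matrix $(U^{-1}\oplus U^{-1})\mathcal M_2(\zeta)$ has the eigenvalue $\sigma>1$. By continuity it keeps an eigenvalue of modulus greater than one for small $\eta>0$.

Let $(P,R)$ be a corresponding eigenvector. Then $r^{(0)}=(F_1^{-1}(P-R),R,0,\dots)$ makes the solution of (3.9) grow exponentially. Also $\|p(\zeta)\|_2\le(N_c+1)\|r(\zeta)\|_2$, because $p=(I+\mathcal S^{-1}L_F)r$ and all propagators are contractions. So $\|r(\zeta)\|_2$ grows exponentially, and hence so does $C_{N_c}(\rho)$.

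*A fixed operator.* By (3.18), the estimate (3.17) holds with $\psi\le\gamma\le\gamma_m$.

For sharpness, take the scalar operator $1$ and coarse steps alternating between $\kappa$ and $\eta$, each divided equally. At $\eta=0$ and $\zeta=-1/\rho$, the product of two consecutive maps $\mathcal M_k(\zeta)$ has the eigenvalue $\mu+(\mu-\lambda_m)/\rho$. If $\rho<\gamma_m$, this exceeds one for a suitable $\kappa$. The continuity argument above applies again.

If the steps are nondecreasing, then $\lambda_{k+1}\le\lambda_k$. So $\psi$ is at most the supremum of $\lambda(\mu-\lambda)/(1-\mu)$ under (3.18). For $\kappa\le3/2$ we have $e^{-\kappa}\ge\mu/2$, so the maximum over $\lambda$ occurs at $e^{-\kappa}$ and is below $0.112$. For $\kappa>3/2$ it is at most $1/(4\kappa(1+\kappa))<1/15$. ∎

## 4. Examples and sharpness tests

All results in this section are analytical. Table 1 collects the sharp factors for backward Euler with SPD operators frozen on coarse intervals.

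**Table 1.** Worst-case factors with FCF-relaxation.

| Setting | Factor of one mode | $m=2$ | $m\to\infty$ |
|---|---|---|---|
| Fixed operator, uniform mesh [4,5,6] | $\lambda(\mu-\lambda)/(1-\mu)$ | 0.0527 | 0.1115 |
| Fixed operator, arbitrary mesh | $(\mu-\lambda)/(1-\mu)$ | 0.1250 | 0.2984 |
| Arbitrary operators and mesh | $(2-\lambda)(\mu-\lambda)/(1-\mu)$ | 0.2225 | 0.5547 |

Theorem 2(3) applies in particular to the graded meshes $t_j=(j/N)^{5/2}$ tested in [10].

**Example 1** (the criterion of [10] can fail although convergence is fast). Take the scalar operator $1$ and $m=2$. Let the last two fine steps equal $1$, and let all earlier ones equal $\eta$.

As $\eta\to0$, only the last row of $\mathcal T$ survives. It has $N_c-1$ entries equal to $-(1/3-1/4)$, so

$$
\|\mathcal T\|_2\to\frac{\sqrt{N_c-1}}{12}.
$$

For $N_c>145$ and small $\eta$, the norm computed in [10, Theorem 1] exceeds one, and that theorem cannot certify convergence. Theorem 2 gives contraction by $\rho_2<0.223$ in $\|\cdot\|_\star$, and the rate $0.112$. The example also shows that the growth $\sqrt{N_c}$ in (3.6) cannot be avoided.

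**Example 2** (some bound on $\varepsilon$ is needed). Take $m=32$, a uniform mesh with $\tilde\tau_k=1$, and $A_j=1.6B_k$, so that $\varepsilon=0.6$. The eigenvalue $1$ of $B_k$ gives

$$
\mu=\tfrac12,\qquad\lambda=1.05^{-32},\qquad\varphi(\lambda,\mu)>1.03 .
$$

The construction in the proof of Theorem 2 yields SPD operators $B_k$ with spectrum $\{\eta,\eta,1\}$ for which $\max_i\|\mathcal T^i\|_2$ grows exponentially in $N_c$. On the same problem, for small $\eta$, F-relaxation contracts by a factor below $0.61$ by Remark 3.

**Example 3** (nondiagonalizable operators). Take two equal fine steps per coarse interval and $A_j=B_k$, where the $B_k$ are arbitrary matrices with $\operatorname{Re}\langle B_ky,y\rangle\ge0$. For imaginary $\kappa\neq0$ and $s=|1+\kappa|$,

$$
|\delta|=\frac{s^2-1}{s(s^2+3)}\le\frac14,\qquad\frac{|\delta|}{1-|\mu|}=\frac{s+1}{s^2+3}\le\frac12 .
$$

So (3.15) gives $\varphi\le7/8$. For $|\zeta|=8/7$, the matrix (3.14) is thus a bounded rational function $K(\kappa)$ on the right half-plane, with norm at most one on the imaginary axis.

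The matrix-valued von Neumann inequality [18], transferred to the half-plane by the Cayley transform, states that such a function has norm at most one at every accretive matrix. Hence $\|K(\tilde\tau_kB_k)\|\le1$, and (3.8) holds with a common $b$. Therefore (3.10) holds with $\rho=7/8$ on every coarse mesh.

## 5. Conclusions

We extended the two-level FCF theory of [10] to propagators that neither commute nor vary slowly between coarse intervals. For admissible classes, the temporal dissipation property determines whether a given factor below one is attained. For backward Euler with SPD operators frozen on coarse intervals, the sharp factor is $\rho_m<0.5548$.

The lower bounds are worst-case statements about matrix problems, and we do not claim that a diffusion coefficient in (1.1) realizes them. The range $\varepsilon\le1/6$ is not claimed to be optimal. Finding the exact threshold, and treating inexact spatial solves, are left for future work.
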